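# The Over-Relaxation Threshold of the Modified Mann Iteration for Generalized Resolvents in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored Mann iteration for generalized resolvents of a maximal monotone operator when the Mann coefficient may be negative. To a uniformly convex Banach space $E$ with a uniformly Gâteaux differentiable norm we attach a constant $\kappa\in[0,1]$. Assume that the operator has a zero, the anchoring weights vanish and are not summable, and the step sizes are bounded away from zero. Then the iteration converges strongly for Mann coefficients in a compact subset of $(-\kappa,1)$. The endpoint $-\kappa$ is also allowed under regularity conditions on the parameters. In every such space of dimension at least two, each constant coefficient below $-\kappa$ gives divergence for some operator, anchor and step sizes. Finally, we estimate $\kappa$ for $L^p$ and apply the results to convex minimization. This extends the strong convergence theorem of Plubtieng and Sriprad (2009).

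## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and duality mapping $J$, and let $B\subset E^*\times E$ be maximal monotone. A basic method for finding a zero of such an operator is the proximal point algorithm [1]. Kamimura and Takahashi [2] made it strongly convergent in Hilbert spaces by adding an anchor, and Kohsaka and Takahashi [3] carried this over to Banach spaces. Ibaraki and Takahashi [4] obtained the corresponding result for the generalized resolvent $J_r=(I+rBJ)^{-1}$.

In 2009, Plubtieng and Sriprad [5] considered the scheme
$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\\
x_{n+1}&=\beta_nx+(1-\beta_n)y_n,
\end{aligned}\tag{1.1}
$$
with $x_1=x$ and
$$
\{\beta_n\}\subset[0,1],\qquad \beta_n\to0,\qquad \sum_{n=1}^\infty\beta_n=\infty. \tag{1.2}
$$
They assumed that $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, $B^{-1}0\ne\emptyset$, $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $r_n\to\infty$. Their Theorem 3.1 states that $\{x_n\}$ converges strongly to $Rx$, where $R$ is the sunny generalized nonexpansive retraction onto $(BJ)^{-1}0$. Later work on relatively nonexpansive mappings, by Nilsrakoo and Saejung [6] and by Aoyama, Kimura and Kohsaka [7], treats the dual form of such schemes. It covers nonnegative Mann coefficients bounded away from $1$ and step sizes bounded away from $0$.

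In Hilbert spaces more is known. Eckstein and Bertsekas [8] allowed over-relaxation, that is, $\alpha_n<0$. For the anchored scheme, Wang and Cui [9] treated $\liminf r_n>0$, and Cui and Ceng [10] treated coefficients in $(-1,1)$; see also [11]. For $\alpha_n=-1$ and constant $r_n$, (1.1) is Halpern's iteration for the nonexpansive mapping $2J_r-I$. By Wittmann [12] and Xu [13], it converges if, in addition to (1.2),
$$
\sum_{n=1}^\infty|\beta_{n+1}-\beta_n|<\infty\quad\text{or}\quad \beta_{n+1}-\beta_n=o(\beta_{n+1}). \tag{1.3}
$$
A recent inexact, preconditioned version with coefficients in $[-1,1)$ is studied in [14]. These arguments rest on nonexpansiveness, which generalized resolvents need not have. Reflections built from Bregman resolvents occur in splitting methods [15], but we know of no earlier convergence theorem for (1.1) with negative coefficients outside Hilbert spaces.

In this paper we determine how negative $\alpha_n$ may be. The answer is a constant $\kappa\in[0,1]$, defined in (2.4), such that $1+1/\kappa$ is the best constant in the quasi-triangle inequality for the Bregman distance of $E$. Keep the assumptions of [5] on $E$, $B$ and $\{\beta_n\}$, and assume only $\liminf r_n>0$. We prove the following.

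1. The iteration converges strongly to $Rx$ if $\alpha_n\in[-\theta\kappa,\theta]$ for some $\theta<1$ (Theorem 3.1).
2. The range $[-\kappa,\theta]$ is allowed if (1.3) holds and the increments of $1/((1-\alpha_n)r_n)$ tend to zero, for example if $r_n\to\infty$ (Theorem 3.2). This extends Wittmann's theorem to generalized resolvents.
3. In every such space with $\dim E\ge2$, each constant $\alpha<-\kappa$ leads to divergence for some $B$, some $x$, and step sizes taking finitely many values (Theorem 4.3).
4. Let $E=\ell^2(F)$ with $F$ uniformly convex and uniformly smooth, and assume (1.3). Then a constant $\alpha$ works for all $B$, all $x$ and all $r_n\to\infty$ if and only if $-\kappa\le\alpha<1$ (Corollary 4.5).

For the normalized duality mapping, $\kappa=1$ characterizes Hilbert spaces, and $\kappa>0$ in every $L^p$ with $1<p<\infty$. We work with a duality mapping of arbitrary exponent $s>1$, the setting of [5] being $s=2$. For $L^p$ we identify $\kappa$ with a one-dimensional constant when $s=p$, and determine $1/\kappa$ up to an additive error of $1$ when $s=2$.

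## 2. Preliminaries

Throughout, $E\neq\{0\}$ is uniformly convex and smooth, $s\in(1,\infty)$, and $s'=s/(s-1)$. The duality mapping $J=J^{(s)}$ is defined by $\langle x,Jx\rangle=\|x\|^s$ and $\|Jx\|=\|x\|^{s-1}$.

We use the following standard facts [16]. The mapping $J$ is the Gâteaux derivative of $\|\cdot\|^s/s$. It is a strictly monotone, norm-to-weak continuous bijection, and $J^{-1}$ is the duality mapping of $E^*$ with exponent $s'$. If the norm of $E$ is uniformly Gâteaux differentiable, then $J$ is norm-to-weak uniformly continuous on bounded sets.

Put
$$
\phi(x,y)=\|x\|^s-\|y\|^s-s\langle x-y,Jy\rangle\ge 0 .
$$
The function $\phi(\cdot,y)$ is convex, has bounded sublevel sets, and has derivative $s(Jx-Jy)$ at $x$. Moreover,
$$
\phi(x,w)=\phi(x,z)+\phi(z,w)+s\langle x-z,Jz-Jw\rangle . \tag{2.1}
$$
The next lemma follows from the uniform convexity of $\|\cdot\|^s$ on bounded sets.

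**Lemma 2.1** (see [17]). *If $\{x_n\}$ and $\{z_n\}$ are bounded and $\phi(x_n,z_n)\to0$, then $\|x_n-z_n\|\to0$.*

Let $B\subset E^*\times E$ be maximal monotone. For $r>0$ the operator $J^{-1}+rB$ is surjective [16] and strictly monotone. Hence for each $x\in E$ there is a unique point $J_rx$ with
$$
\frac{x-J_rx}{r}\in BJJ_rx. \tag{2.2}
$$
If $B^{-1}0\ne\emptyset$, let $JRx$ be the minimizer of $\|u\|^{s'}/s'-\langle x,u\rangle$ over the closed convex set $B^{-1}0$. Then $Rx\in(BJ)^{-1}0$ and
$$
\langle x-Rx,u-JRx\rangle\le0\qquad\text{for all }u\in B^{-1}0. \tag{2.3}
$$
For $s=2$, this says that $R$ is the sunny generalized nonexpansive retraction onto $(BJ)^{-1}0$; see [18].

For any nonzero smooth Banach space we define
$$
\kappa=\kappa_s(E)=\max\{a\ge0:\ \phi(z-ah,z)\le\phi(z+h,z)\text{ for all }z,h\in E\}. \tag{2.4}
$$
The function $t\mapsto\phi(z+th,z)$ is convex and nonnegative, and it vanishes at $0$. Thus the set in (2.4) is a closed interval containing $0$, and $z=0$ shows that $\kappa\le1$. The same convexity gives, for $y=z+\alpha(x-z)$,
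$$
\phi(y,z)\le
\begin{cases}\alpha\,\phi(x,z),&0\le\alpha\le1,\\ (|\alpha|/\kappa)\,\phi(x,z),&-\kappa\le\alpha<0.\end{cases} \tag{2.5}
$$

**Proposition 2.2.** *The following hold.*

(a) *For $a>0$, we have $a\le\kappa$ if and only if*
$$
\phi(x,w)\le\Bigl(1+\frac1a\Bigr)\bigl(\phi(x,z)+\phi(z,w)\bigr)\qquad\text{for all }x,z,w\in E. \tag{2.6}
$$

(b) $\kappa_s(E)=\kappa_{s'}(E^*)$ *and* $\kappa_s(\ell^s(E))=\kappa_s(E)$.

(c) *$\kappa_2(E)=1$ if and only if $E$ is a Hilbert space.*

*Proof.* (a) Since $\phi(z-ah,w)\ge0$, with equality at $w=z-ah$, (2.1) gives
$$
\phi(z-ah,z)=\max_{w\in E}\{as\langle h,Jz-Jw\rangle-\phi(z,w)\}.
$$
Write $x=z+h$. Then $a\le\kappa$ is equivalent to $as\langle x-z,Jz-Jw\rangle\le\phi(x,z)+\phi(z,w)$ for all $x,z,w$. By (2.1), this is (2.6).

(b) The function $\phi_*$ of $E^*$ with exponent $s'$ satisfies $\phi_*(Jy,Jx)=(s'-1)\phi(x,y)$. So (a) gives the first equality. The second holds because $\phi$ is additive over the coordinates of $\ell^s(E)$.

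(c) In a Hilbert space, $\phi(z+h,z)=\|h\|^2$. Conversely, if $\kappa_2(E)=1$, then $\phi(z-h,z)=\phi(z+h,z)$ for all $z,h$, that is,
$$
\|z+h\|^2-\|z-h\|^2=4\langle h,Jz\rangle .
$$
The left side is symmetric in $z,h$, and the right side is linear in $h$. Hence $\langle h,Jz\rangle$ is an inner product inducing the norm. ∎

Condition (2.4) says that the sections of $\|\cdot\|^s$ are balanced about their centers. The qualitative link between balanced sections and quasi-distances is familiar from Monge–Ampère theory [19, 20]. A related constant, which compares $\phi(x,y)$ with $\phi(y,x)$, is studied in [21, 22].

Given $\{\beta_n\}$ satisfying (1.2), put
$$
\pi_{n,k}=\prod_{j=k}^n(1-\beta_j),\qquad \mu_{n,k}=\beta_k\pi_{n,k+1},\qquad M_n(t_k)=\sum_{k=1}^n\mu_{n,k}t_k,
$$
where an empty product is $1$.

**Lemma 2.3.** *Let $\{t_k\}$ be a bounded real sequence.*

(a) *We have $M_n(1)\to1$ and $\limsup_n M_n(t_k)\le\limsup_k t_k$.*

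(b) *Let $\Delta_k\ge0$ and $M_n(\Delta_k)\to0$. If $\limsup_i t_{k_i}\le0$ for every subsequence with $\Delta_{k_i}\to0$, then $\limsup_nM_n(t_k)\le0$.*

(c) *If (1.3) holds, then $M_n(t_{k+1}-t_k)\to0$.*

*Proof.* We have $M_n(1)=1-\pi_{n,1}$, and $\pi_{n,k}\to0$ for each fixed $k$. This gives (a).

For (b), let $\varepsilon>0$. There is $\delta>0$ such that $t_k\le\varepsilon$ whenever $k$ is large and $\Delta_k<\delta$. Thus $t_k\le\varepsilon+\delta^{-1}\Delta_k\sup_j|t_j|$ for large $k$, and (b) follows.

For (c), note that $\mu_{n,1}\to0$, $\mu_{n,n}\to0$, and
$$
|\mu_{n,k+1}-\mu_{n,k}|\le\pi_{n,k+2}|\beta_{k+1}-\beta_k|+\beta_k\mu_{n,k+1}\qquad(k<n).
$$
The sum of the last terms over $k<n$ tends to $0$ by (a). So does the sum of the first terms, by dominated convergence in the first case of (1.3) and by (a) in the second. Summation by parts gives (c). ∎

## 3. Convergence Theorems

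We first treat coefficients that stay away from $-\kappa$, and then the endpoint. The starting point $x_1$ may differ from the anchor $x$. For nonnegative coefficients, the first theorem is essentially the dual form of results in [6, 7]. Its proof uses, in averaged form, Maingé's idea [23] of concentrating on the indices where little descent occurs.

**Theorem 3.1.** *Let $E$ be a uniformly convex Banach space with a uniformly Gâteaux differentiable norm, and let $B\subset E^*\times E$ be maximal monotone with $B^{-1}0\neq\emptyset$. Let $x,x_1\in E$, and let $\{x_n\}$ be generated by (1.1), where $\{\beta_n\}$ satisfies (1.2), $r_n>0$ and $\liminf_n r_n>0$. Suppose that, for some $\theta\in(0,1)$,*
$$
-\theta\kappa\le\alpha_n\le\theta\qquad\text{for all large }n .
$$
*Then $\{x_n\}$ converges strongly to $Rx$.*

*Proof.* After discarding finitely many terms, we may assume that the bounds on $\alpha_n$ hold for all $n$. Up to (3.5) we use only that $\alpha_n\in[-\kappa,1)$. Put
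$$
v=Rx,\quad z_n=J_{r_n}x_n,\quad h_n=x_n-z_n,\quad \lambda_n=(1-\alpha_n)r_n,
$$
and $\Delta_n=\phi(x_n,z_n)-\phi(y_n,z_n)$. Since $y_n=z_n+\alpha_nh_n$, (2.5) gives $\Delta_n\ge0$.

Let $w\in E$ and $b\in BJw$. By (2.1), (2.2) and the monotonicity of $B$,
$$
\begin{aligned}
\phi(x_n,w)-\phi(y_n,w)&=\Delta_n+s(1-\alpha_n)\langle h_n,Jz_n-Jw\rangle\\
&\ge\Delta_n+s\lambda_n\langle b,Jz_n-Jw\rangle .
\end{aligned}\tag{3.1}
$$
Taking $w=v$ and $b=0$, we obtain
$$
\phi(y_n,v)\le\phi(x_n,v)-\Delta_n. \tag{3.2}
$$
Similarly, (2.1) gives $\phi(z_n,v)\le\phi(x_n,v)$. By convexity,
$$
\phi(x_{n+1},v)\le\beta_n\phi(x,v)+(1-\beta_n)\phi(x_n,v).
$$
Hence $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded, and
$$
\|x_{n+1}-y_n\|=\beta_n\|x-y_n\|\to0. \tag{3.3}
$$

Put $\sigma_n=\langle x-v,Jx_n-Jv\rangle$. The gradient inequality for $\phi(\cdot,v)$ at $x_{n+1}$, convexity, and (3.2) yield
$$
\begin{aligned}
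\phi(x_{n+1},v)&\le\phi(\beta_nv+(1-\beta_n)y_n,v)+s\beta_n\sigma_{n+1}\\
&\le(1-\beta_n)\bigl(\phi(x_n,v)-\Delta_n\bigr)+s\beta_n\sigma_{n+1}.
\end{aligned}
$$
By induction,
$$
\phi(x_{n+1},v)+\sum_{k=1}^n\pi_{n,k}\Delta_k\le\pi_{n,1}\phi(x_1,v)+sM_n(\sigma_{k+1}). \tag{3.4}
$$
In particular, the sums on the left are bounded. For each $\varepsilon>0$ there is $k_0$ such that $\mu_{n,k}=\beta_k\pi_{n,k}/(1-\beta_k)\le\varepsilon\pi_{n,k}$ for $k_0\le k\le n$. Therefore
$$
M_n(\Delta_k)\to0. \tag{3.5}
$$

By (3.4) and Lemma 2.1, it remains to prove
$$
\limsup_{n\to\infty}M_n(\sigma_{k+1})\le0. \tag{3.6}
$$
The hypothesis on $\alpha_k$ and (2.5) give $\Delta_k\ge(1-\theta)\phi(x_k,z_k)$. Let $k$ run through a subsequence along which $\Delta_k\to0$. Then $h_k\to0$ by Lemma 2.1. So $x_{k+1}-z_k\to0$ by (3.3), and $Jx_{k+1}-Jz_k\rightharpoonup0$.

Since $h_k/r_k\in BJz_k$ and $h_k/r_k\to0$, maximal monotonicity shows that every weak cluster point of $Jz_k$ along this subsequence lies in $B^{-1}0$. By (2.3), $\limsup\sigma_{k+1}\le0$ along the subsequence. Now Lemma 2.3(b) gives (3.6). ∎

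At $\alpha_n=-\kappa$, a small $\Delta_n$ no longer forces $h_n$ to be small. It does force near-equality in (2.4). We differentiate this near-equality and combine the result with an ergodic argument in the spirit of Lions [24].

**Theorem 3.2.** *Let $E$, $B$, $x$, $x_1$, $\{\beta_n\}$ and $\{r_n\}$ be as in Theorem 3.1. Suppose that (1.3) holds, that for some $\theta\in(0,1)$*
$$
-\kappa\le\alpha_n\le\theta\qquad\text{for all large }n,
$$
*and that*
$$
\frac1{(1-\alpha_{n+1})r_{n+1}}-\frac1{(1-\alpha_n)r_n}\to0. \tag{3.7}
$$
*Then the sequence $\{x_n\}$ generated by (1.1) converges strongly to $Rx$.*

*Proof.* We may assume that the bounds on $\alpha_n$ hold for all $n$. With the preceding notation, (3.1)–(3.5) remain valid, so it suffices to prove (3.6).

We first show that, along every subsequence with $\Delta_k\to0$,
$$
Jx_k+\kappa Jx_{k+1}-(1+\kappa)Jz_k\rightharpoonup0. \tag{3.8}
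$$
It is enough to prove this when, in addition, $\alpha_k$ converges to some $\alpha$ along the subsequence. We distinguish two cases.

*Case 1: $\alpha>-\kappa$ or $\kappa=0$.* By (2.5), $\Delta_k$ eventually dominates a fixed positive multiple of $\phi(x_k,z_k)$. Thus $x_k-z_k\to0$ and $x_{k+1}-z_k\to0$, and (3.8) follows.

*Case 2: $\alpha=-\kappa<0$.* Put $y_k'=z_k-\kappa h_k$ and
$$
G_k(h)=\phi(z_k+h,z_k)-\phi(z_k-\kappa h,z_k).
$$
By (2.4), $G_k\ge0$ on all of $E$. Since $y_k'-y_k\to0$, we have $G_k(h_k)-\Delta_k\to0$, and hence $G_k(h_k)\to0$. The derivative of $G_k$ at $h_k$ is $sg_k$, where
$$
g_k=Jx_k+\kappa Jy_k'-(1+\kappa)Jz_k.
$$
Fix $e\in E$. The norm-to-weak uniform continuity of $J$ on bounded sets gives
$$
0\le G_k(h_k+te)=G_k(h_k)+st\langle e,g_k\rangle+o(t)\qquad(t\to0),
$$
uniformly in $k$. Use both signs of $t$, let $k\to\infty$, and then let $t\to0$. This gives $\langle e,g_k\rangle\to0$. Since $y_k'-x_{k+1}\to0$, we obtain (3.8).

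Now put $\tau_k=\langle x-v,Jz_k-Jv\rangle$. By (3.5), (3.8) and Lemma 2.3(b),
$$
\limsup_{n\to\infty}M_n\bigl(\sigma_k+\kappa\sigma_{k+1}-(1+\kappa)\tau_k\bigr)\le0 .
$$
By Lemma 2.3(c), $M_n(\sigma_{k+1})-M_n(\sigma_k)\to0$. Consequently,
$$
\limsup_{n\to\infty}M_n(\sigma_{k+1})\le\limsup_{n\to\infty}M_n(\tau_k). \tag{3.9}
$$

Finally, consider the bounded sequence $u_n=\sum_{k\le n}\mu_{n,k}Jz_k$. Let $w\in E$ and $b\in BJw$, and put $\gamma_k=\phi(x_k,w)/\lambda_k$. Since $\inf_k\lambda_k>0$, the sequence $\{\gamma_k\}$ is bounded. By (3.1), (3.3) and (3.7),
$$
s\langle b,Jz_k-Jw\rangle\le\frac{\phi(x_k,w)-\phi(y_k,w)}{\lambda_k}=\gamma_k-\gamma_{k+1}+o(1).
$$
Lemma 2.3(a) and (c) give $\limsup_n\langle b,u_n-Jw\rangle\le0$. So every weak cluster point $u$ of $\{u_n\}$ satisfies $\langle b,Jw-u\rangle\ge0$ for all $(Jw,b)\in B$. By maximality, $u\in B^{-1}0$. Hence, by (2.3),
$$
\limsup_{n\to\infty}M_n(\tau_k)=\limsup_{n\to\infty}\langle x-v,u_n-Jv\rangle\le0 .
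$$
Together with (3.9), this proves (3.6). ∎

Theorem 3.1 contains [5, Theorem 3.1]. Condition (3.7) holds whenever $r_n\to\infty$, and also for constant parameters. The latter case gives the following result.

**Corollary 3.3.** *Let $E$ and $B$ be as in Theorem 3.1, let $r>0$, and assume (1.2) and (1.3). Then, for all $x,x_1\in E$, the sequence*
$$
x_{n+1}=\beta_nx+(1-\beta_n)\bigl((1+\kappa)J_rx_n-\kappa x_n\bigr)
$$
*converges strongly to $Rx$.*

In a Hilbert space with $s=2$ we have $\kappa=1$, and every nonexpansive self-mapping of the space has the form $2J_1-I$. For such mappings, Corollary 3.3 is the theorem of Wittmann and Xu.

## 4. Sharpness of the Range

In this section, $\alpha_n=\alpha$ is constant and $x_1=x$. The upper bound $\alpha<1$ is necessary in every space. Indeed, let $\alpha\ge1$, $B=J^{-1}$ and $x\neq0$. Then $J_rx=x/(1+r)$ and $Rx=0$, whereas $x_n=t_nx$ with $t_n\ge1$ for all $n$.

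For the lower bound, we turn a single violation of (2.4) into a divergent orbit. Let $\alpha=-a<0$, and suppose that $v,z,h\in E$ satisfy
$$
z\ne v,\qquad\langle h,Jz-Jv\rangle=0,\qquad\phi(z-ah,z)>\phi(z+h,z). \tag{4.1}
$$
Then $h\ne0$ and $\gamma:=\langle z-v,Jz-Jv\rangle>0$, so $z-v$ and $h$ are linearly independent. For $\xi=(t_1,t_2)\in\mathbb R^2$ define
$$
L\xi=t_1(z-v)+t_2h,\qquad Q\xi=(-t_2,t_1),\qquad V(\xi)=\frac1s\phi(v+L\xi,v).
$$
The function $V$ is $C^1$, strictly convex and coercive, with minimum $V(0)=0$. Its gradient is $\nabla V(\xi)=L^*(J(v+L\xi)-Jv)$.

The operator
$$
Bu=LQL^*(u-Jv)\qquad(u\in E^*) \tag{4.2}
$$
is continuous and affine, and $\langle Bu-Bu',u-u'\rangle=0$. Thus it is maximal monotone, and $BJv=0$. Its values lie in the range of $L$. Hence $J_\rho(v+L\xi)=v+LZ_\rho\xi$, where $\zeta=Z_\rho\xi$ is the unique solution of
$$
\xi=\zeta+\rho Q\nabla V(\zeta).
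$$
Put $Z_0=I$ and $S_\rho=(1+a)Z_\rho-aI$. With the anchor $x=v+L\eta$, the scheme (1.1) becomes $x_n=v+L\xi_n$, where
$$
\xi_1=\eta,\qquad\xi_{n+1}=\beta_n\eta+(1-\beta_n)S_{r_n}\xi_n. \tag{4.3}
$$

Both $\xi-\zeta$ and $S_\rho\xi-\zeta$ are orthogonal to $\nabla V(\zeta)$. So convexity gives
$$
V(Z_\rho\xi)\le\min\{V(\xi),V(S_\rho\xi)\}. \tag{4.4}
$$
The map $(\rho,\xi)\mapsto Z_\rho\xi$ is therefore locally bounded on $[0,\infty)\times\mathbb R^2$. It has a closed graph, so it is continuous.

Since $\nabla V(1,0)=(\gamma,0)$, we have $Z_{1/\gamma}(1,1)=(1,0)$ and $S_{1/\gamma}(1,1)=(1,-a)$. Also $sV(1,t)=\phi(z+th,z)+\phi(z,v)$, by (2.1). Thus (4.1) gives
$$
V\bigl(S_{1/\gamma}(1,1)\bigr)>c:=V(1,1)>0. \tag{4.5}
$$
So one step can increase $V$. The next lemma shows that small steps reach the point where this happens at arbitrarily small cost.

**Lemma 4.1.** *If $V(\xi)=c$ and $U$ is a neighborhood of $(1,1)$, then $S_\rho^k\xi\in U$ for some $\rho>0$ and $k\ge0$.*

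*Proof.* Put $\xi_k=S_\rho^k\xi$, $\zeta_k=Z_\rho\xi_k$ and $A=\{c/2\le V\le2c\}$. All estimates below are uniform for $\xi_k\in A$ as $\rho\to0$. By (4.4), $\xi_k-\zeta_k=O(\rho)$ and
$$
\xi_{k+1}-\xi_k=-(1+a)\rho Q\nabla V(\zeta_k)=O(\rho).
$$
This increment is orthogonal to $\nabla V(\zeta_k)$, and $\nabla V$ is uniformly continuous on compact sets. Hence $V(\xi_{k+1})-V(\xi_k)=o(\rho)$. By induction, for each fixed $T>0$,
$$
\max_{k\le T/\rho}|V(\xi_k)-c|\to0\qquad(\rho\to0). \tag{4.6}
$$
Moreover, $\xi_k\cdot\nabla V(\zeta_k)=\zeta_k\cdot\nabla V(\zeta_k)\ge V(\zeta_k)\ge c/4$ for small $\rho$. Therefore
$$
\det(\xi_k,\xi_{k+1})=-(1+a)\rho\,\xi_k\cdot\nabla V(\zeta_k)\le-\rho c/4 .
$$
The set $A$ is compact and does not contain $0$. So at each step the polar angle decreases by an amount in $[c_1\rho,c_2\rho]$, where $c_1,c_2>0$ do not depend on $T$ or on the small number $\rho$.

Take $T=4\pi/c_1$. The points $\xi_k$, $k\le T/\rho$, make a full turn, so one of them has polar angle within $c_2\rho$ of that of $(1,1)$. Each ray from $0$ meets $\{V=c\}$ exactly once. By (4.6), the selected point tends to $(1,1)$ as $\rho\to0$. ∎

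By a *word* we mean a nonempty finite sequence of positive numbers.

**Lemma 4.2.** *There are $\delta\in(0,c)$, $\varepsilon>0$ and a finite set $W$ of words with the following property. If $|V(\xi_0)-c|\le\delta$, then there is $(\rho_1,\dots,\rho_m)\in W$ such that $V(\xi_m)>c+\delta$ whenever*
$$
\xi_k=f_k+(1-b_k)S_{\rho_k}\xi_{k-1},\qquad |f_k|\le\varepsilon,\quad 0\le b_k\le\varepsilon\qquad(1\le k\le m).
$$

*Proof.* Choose $c'$ with $c<c'<V(S_{1/\gamma}(1,1))$. By Lemma 4.1 and continuity, each $\xi$ with $V(\xi)=c$ has a word, ending with $1/\gamma$, such that
$$
V(S_{\rho_m}\cdots S_{\rho_1}\xi)>c'.
$$
This strict inequality persists for starting points in an open neighborhood of $\xi$ and for all sufficiently small $f_k,b_k$. Finitely many such neighborhoods cover the compact curve $\{V=c\}$. Their union contains $\{|V-c|\le\delta\}$ for some positive $\delta<\min\{c,c'-c\}$. ∎

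**Theorem 4.3.** *Let $E$ be uniformly convex and smooth with $\dim E\ge2$. Let $\alpha<-\kappa$, and let $\{\beta_n\}\subset[0,1]$ be any sequence tending to $0$. Then there are a continuous affine maximal monotone operator $B:E^*\to E$ with $B^{-1}0\ne\emptyset$, a point $x\in E$, and a sequence $\{r_n\}$ taking finitely many positive values, such that the sequence (1.1) with $\alpha_n=\alpha$ and $x_1=x$ has no weak limit.*

*Proof.* Put $a=-\alpha>\kappa$, and choose $z,h$ with $\phi(z-ah,z)>\phi(z+h,z)$. Since $\dim E\ge2$, there is a nonzero $u\in E^*$ with $\langle h,u\rangle=0$. Then $v=J^{-1}(Jz-u)$ satisfies (4.1). Take $B$ from (4.2), take $\delta,\varepsilon,W$ from Lemma 4.2, and choose $\eta$ with $V(\eta)>c+\delta$.

There is $\rho_*>0$ such that
$$
V(\xi)>c+\delta\quad\Longrightarrow\quad V(S_{\rho_*}\xi)>c. \tag{4.7}
$$
Indeed, if $V(S_\rho\xi)\le c$, then (4.4) puts $\xi$ within distance $\rho\max_{V\le c}|\nabla V|$ of $\{V\le c\}$. For small $\rho$, this implies $V(\xi)\le c+\delta$.

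Next choose $N$ such that, for $n\ge N$, we have $\beta_n\le\varepsilon$, $\beta_n|\eta|\le\varepsilon$, and
$$
V(\zeta)>c\quad\Longrightarrow\quad V(\beta_n\eta+(1-\beta_n)\zeta)\ge c-\delta. \tag{4.8}
$$
This is possible because $(\xi-\beta_n\eta)/(1-\beta_n)\to\xi$ uniformly on $\{V\le c-\delta\}$.

If all step sizes in (4.3) were zero, we would have $\xi_n=\eta$ for all $n$. By continuity, we can choose $r_1,\dots,r_{N-1}>0$ so that $V(\xi_N)>c+\delta$. From then on we use two rules.

- If $V(\xi_n)>c+\delta$, take $r_n=\rho_*$. By (4.7) and (4.8), $V(\xi_{n+1})\ge c-\delta$.
- If $|V(\xi_n)-c|\le\delta$, take the next step sizes from the word supplied by Lemma 4.2. At the end of the word, $V>c+\delta$.

After either rule has been applied, one of them applies again. Thus $\{r_n\}$ takes finitely many values, and $V(\xi_n)\ge c-\delta>0$ infinitely often.

Suppose that $\{x_n\}$ converges weakly. Then $\xi_n\to\xi$ for some $\xi\neq0$. If $\rho$ is a value taken infinitely often by $\{r_n\}$, then (4.3) gives $S_\rho\xi=\xi$. Hence $Z_\rho\xi=\xi$ and $\nabla V(\xi)=0$. This forces $\xi=0$, a contradiction. ∎

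We next obtain divergence under the condition $r_n\to\infty$ of [5]. Recall that $\ell^p(F)$, $1<p<\infty$, is uniformly convex and uniformly smooth whenever $F$ is; see [25] and use duality.

**Theorem 4.4.** *Let $F\neq\{0\}$ be uniformly convex and uniformly smooth, let $1<p<\infty$, and let $E=\ell^p(F)$ carry the duality mapping of any exponent $s>1$. Let $\alpha<-\kappa_p(F)$, and let $\{\beta_n\}\subset[0,1]$ tend to $0$. Then there are a bounded linear maximal monotone operator $B:E^*\to E$, a point $x\in E$, and $r_n\to\infty$, such that the sequence (1.1) with $\alpha_n=\alpha$ and $x_1=x$ is unbounded.*

*Proof.* Put $a=-\alpha$. We use the exponent $p$ until the last step.

*Step 1: a homogeneous planar system.* Choose $z_0,h_0\in F$ with $\phi(z_0-ah_0,z_0)>\phi(z_0+h_0,z_0)$. Let $e\in F$ be a unit vector, and put $\omega=\langle h_0,Jz_0\rangle$. In $G=F\oplus_pF$, consider
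$$
z=(z_0,Me),\qquad h=(h_0,-\omega M^{1-p}e),\qquad M>0 .
$$
Then $\langle h,Jz\rangle=0$. With $d(t)=|1+t|^p-1-pt$, we have, for fixed $t$ as $M\to\infty$,
$$
\phi(z+th,z)-\phi(z_0+th_0,z_0)=M^pd(-t\omega M^{-p})=O(M^{-p}).
$$
So, for large $M$, (4.1) holds in $G$ with $v=0$. In particular,
$$
\langle h,Jz\rangle=0,\qquad\|z-ah\|>\|z+h\|. \tag{4.9}
$$
Now $V(\xi)=\|L\xi\|^p/p$, and homogeneity gives
$$
S_\rho(t\xi)=tS_{\rho t^{p-2}}\xi\qquad(t>0). \tag{4.10}
$$
Take $\eta=(1,1)$ and $\nu(\xi)=\|L\xi\|/\|L\eta\|$, so that $V=c\nu^p$. Choose $n_1$ such that $\beta_n\le\varepsilon$ and $2\beta_n|\eta|\le\varepsilon$ for $n\ge n_1$.

Suppose that $n\ge n_1$ and $\nu(\xi_n)=t\ge1/2$ in (4.3). Divide the recursion by $t$, and apply Lemma 4.2 and (4.10). We find a word in $W$ such that the step sizes $t^{2-p}\rho_1,\dots,t^{2-p}\rho_m$ multiply $\nu$ by at least $(1+\delta/c)^{1/p}>1$. Repeat this until $\nu\ge4^j$ at the end of a word. At the start of each word, $t\in[1/2,4^j]$. Since $W$ is finite, we obtain the following.

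$(*)$ For every $j\ge1$ there are $m_j\in\mathbb N$ and $\ell_j>0$ with this property: from any time $n\ge n_1$ and any state with $1/2\le\nu\le2$, the recursion (4.3) can reach $\nu\ge4^j$ in at most $m_j$ steps, all of size at least $\ell_j$.

*Step 2: amplifying one block at a time.* Let $\{\bar r_n\}$ be any prescribed positive sequence. Identify $E$ isometrically with $\ell^p(G)$, indexed by $j\ge0$, and set
$$
x=(2^{-j}L\eta)_{j\ge0},\qquad B\bigl((u^j)_{j\ge0}\bigr)=(\varepsilon_jLQL^*u^j)_{j\ge0}.
$$
Here $\varepsilon_0=0$, and $\varepsilon_j\in(0,2^{-j}]$ will be chosen for $j\geq1$. The operator $B$ is bounded and linear with $\langle Bu,u\rangle=0$, so it is maximal monotone.

The duality mapping acts blockwise, so the iteration decouples. The zeroth blocks of $x_n$ and of $J_{r_n}x_n$ always equal $L\eta$. By (4.10), the $j$th block of $x_n$ is $2^{-j}L\xi_n^j$, where $\{\xi_n^j\}_n$ satisfies (4.3) with step sizes $r_n\varepsilon_j2^{j(2-p)}$.

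Put $r_n=\bar r_n$ for $n<n_1$. Suppose that $r_n$ has been chosen for $n<n_j$. By continuity at zero step size, we can take $\varepsilon_j$ so small that
$$
\frac12\le\nu(\xi^j_{n_j})\le2,\qquad\frac{\ell_j}{\varepsilon_j2^{j(2-p)}}\ge\max_{n\le n_j+m_j}\bar r_n .
$$
By $(*)$, there are $n_{j+1}\in(n_j,n_j+m_j]$ and step sizes $r_n\ge\bar r_n$, for $n_j\le n<n_{j+1}$, such that $\nu(\xi^j_{n_{j+1}})\ge4^j$. Later choices do not affect this inequality. Thus $r_n\ge\bar r_n$ for all $n$, and $\|x_{n_{j+1}}\|\ge2^j\|L\eta\|$ for all $j$.

*Step 3: changing the exponent.* Write $z_n=J_{r_n}x_n$. Since $\langle x_n-z_n,Jz_n\rangle=0$, we have $\|z_n\|\le\|x_n\|$, and hence $\|y_n\|\le(1+2a)\|x_n\|$. Therefore
$$
\|L\eta\|\le\|z_n\|\le(1+2a)^{n-1}\|x\|.
$$
These bounds do not depend on $\{\bar r_n\}$. We can thus prescribe $\bar r_n$ so that $r_n':=r_n\|z_n\|^{p-s}\ge n$. Since $B$ is linear,
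$$
r_nBJ^{(p)}z_n=r_n'BJ^{(s)}z_n .
$$
So the same unbounded sequence is generated with the exponent $s$ and the step sizes $r_n'\to\infty$. ∎

Combining Theorems 3.2 and 4.4, Proposition 2.2(b), and the first paragraph of this section gives an exact range.

**Corollary 4.5.** *Let $F\ne\{0\}$ be uniformly convex and uniformly smooth, and let $E=\ell^s(F)$ carry the duality mapping of exponent $s$. Fix $\{\beta_n\}$ satisfying (1.2) and (1.3). For $\alpha\in\mathbb R$, the following are equivalent.*

(a) *For every maximal monotone $B$ with $B^{-1}0\ne\emptyset$, every $x=x_1\in E$, and every positive sequence $r_n\to\infty$, the sequence (1.1) with $\alpha_n=\alpha$ converges strongly to $Rx$.*

(b) $-\kappa_s(F)\le\alpha<1$.

**Remark 4.6.** The constant $\kappa$ can vanish. Give $F=\mathbb R^2$ the Day–James norm, equal to the $\ell^4$ norm where $t_1t_2\ge0$ and to the Euclidean norm elsewhere. It is smooth and strictly convex. For $s=2$, $z=(1,0)$, $h=(0,t)$ and $t,a>0$,
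$$
\phi(z+h,z)=\sqrt{1+t^4}-1,\qquad\phi(z-ah,z)=a^2t^2.
$$
Letting $t\to0$ shows that $\kappa_2(F)=0$. Hence no negative constant coefficient works in all uniformly convex and uniformly smooth spaces.

## 5. Applications

We first evaluate the threshold in Lebesgue spaces. Put $k_p=\kappa_p(\mathbb R)$. By homogeneity,
$$
k_p=\max\{a\in[0,1]:\ d(-at)\le d(t)\text{ for all }t\in\mathbb R\},\qquad d(t)=|1+t|^p-1-pt .
$$

**Theorem 5.1.** *Let $1<p<\infty$, and let $L^p$ be a real Lebesgue space of dimension at least two. Then the following hold.*

(a) $\kappa_p(L^p)=k_p=k_{p'}$.

(b) *For $p\ge2$,*
$$
0<\tanh\frac{\log 2p}{2p}\le k_p\le\frac{(4p+1)^{1/p}-1}{2}.
$$
*Moreover, $k_4=\frac12\bigl(1+\sqrt3-12^{1/4}\bigr)=0.435\ldots$.*

(c) *For the normalized duality mapping,*
$$
\frac{k_p}{1+k_p}\le\kappa_2(L^p)\le k_p .
$$
*In particular, $\kappa_2(L^p)>0$, and $\kappa_2(L^p)\sim(\log p)/(2p)$ as $p\to\infty$.*

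*Proof.* (a) With exponent $p$, the function $\phi$ of $L^p$ is the integral of the scalar one. This gives $\kappa_p(L^p)\ge k_p$, and restriction to a line gives the reverse inequality. Proposition 2.2(b) gives $k_p=k_{p'}$.

(b) The inequality $d(2k_p)\le d(-2)=2p$ gives $(1+2k_p)^p\le1+4p$, which is the upper bound.

For the lower bound, let $a=\tanh((\log2p)/(2p))$ and $q=(1+a)/(1-a)$, so that $q^p=2p$. We check $d(-at)\le d(t)$ in three ranges.

If $t\ge0$, then $d(-at)\le d(at)\le d(t)$, because $d''(-\tau)\le d''(\tau)$ for $\tau\ge0$.

Let $t=-\tau$ with $0<\tau\le2$. Since $d''$ is nondecreasing on $[0,\infty)$, so is $d(\tau)/\tau^2$. Using also $1+2a\le q$, we get
$$
d(a\tau)\le\frac{\tau^2}{4}d(2a)\le\frac{p\tau^2}{2}\le d(-\tau).
$$
The last step is Bernoulli's inequality $|1-\tau|^p\ge1+\frac p2(\tau^2-2\tau)$.

Let $t=-\tau$ with $\tau\ge2$. Since $1+a\tau=a(\tau-1)+(1-a)q$, convexity gives
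$$
d(a\tau)\le(\tau-1)^p+2p-1\le d(-\tau).
$$
This proves the lower bound.

For $p=4$ and $0<a<1$,
$$
d(t)-d(-at)=t^2\bigl[6(1-a^2)+4(1+a^3)t+(1-a^4)t^2\bigr].
$$
The bracket is nonnegative for all $t$ exactly when $2(1-a+a^2)^2\le3(1-a)^2(1+a^2)$. This is equivalent to $a+a^{-1}\ge1+\sqrt3$, which gives the value of $k_4$.

(c) Let $a>k_p$. Step 1 of the proof of Theorem 4.4, with $F=\mathbb R$, gives vectors satisfying (4.9) in the two-dimensional $\ell^p$ space. That space embeds isometrically in $L^p$, and (4.9) does not depend on the exponent of $J$. For exponent $2$ it gives $\phi(z-ah,z)>\phi(z+h,z)$. Thus $\kappa_2(L^p)\le k_p$.

For the lower bound, put $K=1+1/k_p\ge2$. Write $x=t_1\hat x$, $z=t_2\hat z$ and $w=t_3\hat w$, with unit vectors $\hat x,\hat z,\hat w$ and $t_i\ge0$. On the unit sphere, all the duality mappings coincide. Put
$$
g_1=1-\langle\hat x,J\hat z\rangle,\quad g_2=1-\langle\hat z,J\hat w\rangle,\quad g_3=1-\langle\hat x,J\hat w\rangle .
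$$
Then $g_i\in[0,2]$. By (a) and Proposition 2.2(a) with exponent $p$, we have $g_3\le K(g_1+g_2)$.

For exponent $2$, $\phi(x,z)=(t_1-t_2)^2+2t_1t_2g_1$, and similarly for the other two pairs. We claim that
$$
(t_1-t_3)^2+2t_1t_3g_3\le(K+1)\bigl[(t_1-t_2)^2+(t_2-t_3)^2+2t_1t_2g_1+2t_2t_3g_2\bigr]. \tag{5.1}
$$
By symmetry, we may assume that $t_1\le t_3$. It then suffices to prove
$$
(t_1-t_3)^2+2t_1t_3g_3\le(K+1)\Bigl[(t_1-t_2)^2+(t_2-t_3)^2+\frac{2t_1t_2g_3}{K}\Bigr].
$$
Both sides are affine in $g_3\in[0,2]$. At $g_3=0$, the inequality follows from $K+1\ge2$. At $g_3=2$, the bracket is at least $(t_1+t_2)^2/K+(t_3-t_2)^2$. By the Cauchy–Schwarz inequality, this is at least $(t_1+t_3)^2/(K+1)$.

So (5.1) holds, and Proposition 2.2(a) gives $\kappa_2(L^p)\ge1/K=k_p/(1+k_p)$. The remaining assertions follow from (a) and (b). ∎

For example, in $\ell^4$ with the duality mapping of exponent $4$, the exact range in Corollary 4.5 is
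$$
-\tfrac12\bigl(1+\sqrt3-12^{1/4}\bigr)\le\alpha<1 .
$$
In $L^4$ with the normalized duality mapping, Theorem 3.1 allows every constant $\alpha\in[-0.3,1)$.

We do not know whether $\kappa_2(L^p)=k_p$ for $p\neq2$. Also, the counterexamples of Section 4 use variable step sizes, and we make no claim that the threshold is optimal for constant $r_n$.

We finish with convex minimization.

**Theorem 5.2.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $f:E^*\to(-\infty,\infty]$ be a proper lower semicontinuous convex function with a minimizer. Define $x_1=x\in E$ and*
$$
\begin{aligned}
z_n^*&=\operatorname*{arg\,min}_{u\in E^*}\Bigl\{f(u)+\frac1{r_n}\Bigl(\frac{\|u\|^{s'}}{s'}-\langle x_n,u\rangle\Bigr)\Bigr\},\\
x_{n+1}&=\beta_nx+(1-\beta_n)\bigl(\alpha_nx_n+(1-\alpha_n)J^{-1}z_n^*\bigr).
\end{aligned}
$$
*If the parameters satisfy the hypotheses of Theorem 3.1 or of Theorem 3.2, then $\{x_n\}$ converges strongly to the point $Rx$ associated with $B=\partial f$, and $JRx$ minimizes $f$. If, moreover, $\alpha_k\in[-\kappa,1)$ for all $k$, then*
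$$
\min_{k\le n}f(z_k^*)-\min f\le\frac{\bigl(1+\sum_{k=1}^n\beta_k\bigr)\phi(x,Rx)}{s\sum_{k=1}^n(1-\alpha_k)r_k}. \tag{5.2}
$$

*Proof.* The operator $B=\partial f$ is maximal monotone [26], and the optimality condition for $z_n^*$ says that $J^{-1}z_n^*=J_{r_n}x_n$. Convergence therefore follows from Section 3.

Put $v=Rx$. The subgradient inequality gives $\langle h_k,z_k^*-Jv\rangle\ge r_k(f(z_k^*)-\min f)$. By convexity and the equality in (3.1),
$$
\phi(x_{k+1},v)\le\beta_k\phi(x,v)+\phi(y_k,v)\le\beta_k\phi(x,v)+\phi(x_k,v)-s\lambda_k\bigl(f(z_k^*)-\min f\bigr).
$$
Summing over $k\le n$ gives (5.2). ∎

For given $\{r_k\}$ and $\{\beta_k\}$, the choice $\alpha_k=-\kappa$ makes the bound (5.2) smaller by the factor $1+\kappa$ than its best value over nonnegative coefficients.
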